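# Jump Trees and the Number of Classifier Calls in Consistent Multi-Label Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic trees are consistent for Hamming loss and call O(s log m) classifiers per prediction, where m is the number of labels and s bounds the number of relevant ones. They are a *one-stage* reduction: every classifier is trained on the true labels, and none on the predictions of another. We ask how few calls a consistent one-stage reduction to binary probability estimation can make when its classifiers are Bayes optimal. We introduce jump trees, which obey a regret bound of the same form as probabilistic trees. They need O(s log m / log log m) calls on any complete binary tree, and O(s log log m) expected calls on a random one. The first bound is optimal among deterministic one-stage reductions for polylogarithmic s. The second is optimal among randomized ones for constant s. For s ≤ m/4, we also show that every consistent one-stage reduction needs Ω(s) calls on some instance whose optimal prediction is empty. BR-trees, which are trained on predictions, need one call there.

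## 1. Introduction

When a multi-label problem has hundreds of thousands of labels, evaluating one classifier per label, as binary relevance (BR) does, is often too slow. Label trees avoid this cost by discarding whole groups of labels at once. Jasinska & Dembczyński (2015) gave two such methods that remain consistent for Hamming loss. In probabilistic trees (PT), the training set of each node is computed from the true labels. In BR-trees, BR is trained first, and the internal nodes then learn an index over its predictions.

The two methods made nearly the same number of classifier calls in the experiments of that paper. This leaves open what the second stage of training is good for. We therefore ask: *how few calls can a consistent reduction make if, like PT, it is trained on the true labels only?* We call such reductions one-stage. They need not be trees, and their binary problems may depend on the label vector in any way.

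Consider m labels, of which at most s ≤ m/4 are relevant for an example, and count the calls made with Bayes optimal base classifiers. We obtain the following results.

- **PT is not optimal.** A modification that we call jump trees makes O(s log m / log log m) calls on any complete binary tree. On a random tree it makes O(s log log m) calls in expectation.
- **Jump trees are optimal for sufficiently sparse labels.** Deterministic one-stage reductions need Ω(s log m / log(s log m)) calls, which matches the first bound for s ≤ (log m)^{O(1)}. Randomized ones need Ω(s + log log m) calls, which matches the second for constant s.
- **The second stage has a provable benefit.** If all label probabilities are at most 1/4, a BR-tree returns the empty prediction after one call. The deterministic lower bound already holds on such instances, and the randomized complexity on them is Θ(s).

The best earlier guarantee known to us for consistent prediction is the O(s log m) bound for PT (Busa-Fekete et al., 2019; Jasinska-Kobus et al., 2020). Regret bounds for PT were developed further by Wydmuch et al. (2018). Compressed sensing (Hsu et al., 2009) and Bloom filters (Cisse et al., 2013) are also one-stage, but are not consistent in general. The usual argument that logarithmic cost is necessary counts bits (see, e.g., Choromanska & Langford, 2015), so it does not bound calls to classifiers that return probabilities.

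The closest ideas come from adaptive sparse recovery. Indyk et al. (2011) locate a dominant coordinate with O(log log m) randomized measurements, using position-weighted sums of increasing resolution. Our pointers use such sums, and our result for random trees adapts their idea. Price & Woodruff (2013) prove a matching lower bound with signed Gaussian noise. Their vectors are far from probability distributions, so we need a different argument. The deterministic rate comes from another observation: along a path whose probability stays above 1/2, almost all steps are nearly certain.

Section 2 defines one-stage reductions, and Section 3 recalls the two label tree classifiers. Jump trees are presented in Section 4 and the lower bounds in Section 5. Section 6 lists what remains open. All proofs are in the appendices.

## 2. Problem statement

There are m = 2^k ≥ 4 labels, and we identify a label vector y with its set of relevant labels. Logarithms are binary, except in the logistic loss. When the instance x is fixed, P denotes the conditional distribution of y, and η_i = P(y_i = 1). For a set S of labels, let

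$$z_S=[\![y\cap S\ne\emptyset]\!],\qquad \pi_S=P(z_S=1),\qquad \mu_S=\sum_{i\in S}\eta_i .$$

Note that π_S ≤ μ_S. For an integer s ≥ 1, let 𝒫_s be the class of distributions supported on label sets of size at most s.

A Bayes prediction for Hamming loss contains every label with η_i > 1/2 and no label with η_i < 1/2. The regret of a classifier h is

$$\mathrm{reg}_H(h)=\frac1m\,\mathbb E_x\sum_{i=1}^m|2\eta_i-1|\,\big[\!\big[h_i(x)\ne[\![\eta_i>1/2]\!]\big]\!\big].$$

A *binary problem* is a pair of nonnegative functions w⁺(y), w⁻(y). An example (x, y) enters it as a positive example with weight w⁺(y) and as a negative one with weight w⁻(y). The minimizer of logistic risk, which we call the *ideal output*, is

$$q^*=\frac{\mathbb E_P\,w^+}{\mathbb E_P\,(w^++w^-)},\tag{1}$$

with 0/0 = 0. This definition covers filtering and weighting of examples. After rescaling, it also covers least-squares regression on any function of y. An optimal 0/1 classifier reveals only a thresholded value of (1). Base learners that estimate quantities other than weighted means are outside our model.

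A *deterministic one-stage reduction* consists of a finite family of binary problems and a measurable prediction procedure. The procedure calls classifiers one at a time, may choose each call using the earlier outputs, and has no other access to x. The reduction is *consistent on a class* of distributions if, given ideal outputs, it returns a Bayes prediction for every P in that class.

A *randomized* consistent reduction is drawn, independently of the data, from a family of deterministic consistent ones. PT on a random tree is an example.

## 3. Label Tree Classifiers

Let T be a complete binary tree whose leaves, at depth k, are the labels. We write L(v) for the labels under a node v, and abbreviate z_{L(v)}, π_{L(v)} and μ_{L(v)} to z_v, π_v and μ_v. A node is *heavy* if π_v > 1/2. If Σ_i η_i ≤ s, any family of heavy nodes with disjoint label sets has fewer than 2s members.

PT has a classifier q_v in each node. It estimates P(z_v = 1 | z_{pa(v)} = 1), or P(z_v = 1) at the root. Prediction multiplies these estimates along paths and expands a node if the product exceeds 1/2. With ideal outputs it expands exactly the heavy internal nodes, and so makes O(s log m) calls.

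Changing the tree cannot help much. When y is a deterministic set of size s, every ideal output of PT is a bit. Distinguishing all such sets then takes at least log C(m,s) ≥ s log(m/s) calls on average, whatever the shape of the tree.

In a BR-tree, the target of an internal node is a deterministic function of x. With optimal classifiers, a node is expanded exactly when BR predicts a label below it. A prediction ŷ therefore costs at most 1 + 2|ŷ| log m calls, however large s is.

## 4. Jump Trees

A jump tree (JT) tries to pass several levels of T at once. It guesses where the probability mass lies, and then checks that everything else can be discarded.

Fix depths ⌈log s⌉ = d_0 < d_1 < … < d_R = k, called the *schedule*. A node v at depth d_r, with r < R, is a *checkpoint*. Its *targets* are its D_v = 2^{d_{r+1}−d_r} descendants at depth d_{r+1}, indexed from 0 to D_v − 1. If z_v = 1, let ι_v(y) be the index of the first target that contains a relevant label.

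In addition to the classifiers of PT, we train the following on the examples with z_v = 1:

- a *pointer* g_v, with w⁺ = ι_v/D_v and w⁻ = 1 − ι_v/D_v;
- for each target w, a classifier a_w for z_w;
- for each target w, a classifier b_w for z_{L(v)∖L(w)}.

All classifiers other than pointers are called *gates*. There are fewer than 7m classifiers in total, and they can all be trained in parallel. Algorithm 1 gives the prediction procedure. If the test involving b_w is not passed, we say that the jump at v *fails*.

**Algorithm 1** Prediction with a Jump Tree

```
input: a tree T, a schedule, trained gates and pointers, a test example x
output: a label set ŷ
ŷ = ∅;  Visit(root, q_root(x));  return ŷ

procedure Visit(v, p)
  if p ≤ 1/2 then return
  if v is a leaf then add its label to ŷ and return
  if v is a checkpoint then
    w = the target of v whose index is nearest to D_v · g_v(x)
    if p · b_w(x) ≤ 1/2 then Visit(w, p · a_w(x)) and return
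  end if
  for both children c of v do Visit(c, p · q_c(x))
```

Each gate j predicts z_{S_j} on the examples with z_{S'_j} = 1, for some sets S_j ⊆ S'_j. The root gate uses all examples, and for it we put π_{S'_j} = 1. The logistic regret of a gate with output q_j is

$$\mathrm{reg}_j=\mathbb E_x\big[\pi_{S'_j}\,\mathrm{kl}(q_j^*,q_j)\big],$$

where kl is the binary Kullback–Leibler divergence.

**Theorem 4.1.** *For any distribution, tree, schedule, gates and pointers,*

$$\mathrm{reg}_H(\mathrm{JT})\le\sqrt{\frac2m\sum_{\text{gates }j}|S_j|\,\mathrm{reg}_j}.$$

This has the form of the PT bound of Jasinska & Dembczyński (2015), with the new gates included in the sum. It requires no sparsity. The pointers do not appear in it, so their quality does not affect consistency.

Let ℓ = log(4m/s). We use two schedules, both truncated at depth k:

- the *uniform* schedule, d_{r+1} = d_r + max{1, ⌊(log ℓ)/3⌋};
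- the *growing* schedule, d_{r+1} = d_r + max{1, ⌊(d_r − d_0)/3⌋}.

**Theorem 4.2.** *Let Σ_i η_i ≤ s ≤ m. Suppose that the gates are ideal and that each pointer g_v is within 1/(4D_v) of its ideal output.*

*(a) With the uniform schedule and any assignment of labels to leaves, JT makes O(sℓ / log ℓ) calls.*

*(b) With the growing schedule and a uniformly random assignment, JT makes O(s + κ log ℓ) calls in expectation, where κ < 4s is the number of labels with η_i > 1/4.*

The uniform schedule needs pointer accuracy only of order (log m)^{−1/3}. It uses a training example in O(1 + |y|(log m)^{4/3}) classifiers. The growing schedule is more demanding, since its last pointers must be accurate to an inverse power of m/s. With ideal gates and arbitrary pointers, JT makes at most twice as many calls as PT.

## 5. Lower Bounds

We now consider arbitrary one-stage reductions, with any finite number of classifiers and exact real outputs. The first result says that such a reduction must pay for the relevant labels that it does *not* predict.

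Say that P has *independent blocks* if the labels can be partitioned into mutually independent blocks, each containing at most one relevant label. Conditionally independent labels are the case of singleton blocks.

**Theorem 5.1.** *Let P have independent blocks, and let I = {i : η_i < 1/2}. Consider a one-stage reduction that is consistent on all distributions supported within the support of P. On P, it makes at least μ_I/13 − 1 calls. For a randomized reduction, this holds for every realization.*

For example, if the labels are independent and each has probability 1/4, every one-stage reduction that is consistent on all distributions makes Ω(m) calls. A BR-tree makes one.

The theorem uses consistency under dependent labels, even when P itself has independent labels. Some assumption of this kind is needed. Under independence, E(−1)^{|y|} = Π_i(1 − 2η_i). If no η_i equals 1/2 and at most one exceeds it, a single classifier for the parity of |y| tells whether the Bayes prediction is empty.

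For deterministic reductions, recognizing an empty prediction is harder still.

**Theorem 5.2.** *Let s ≤ m/4. Every deterministic one-stage reduction that is consistent on 𝒫_s makes*

$$\Omega\!\left(\frac{s\log m}{\log(s\log m)}\right)$$

*calls on some P ∈ 𝒫_s with all η_i ≤ 1/4.*

By Theorem 4.2(b), randomization removes the dependence on m for these instances. It cannot do so when a label has to be found.

**Theorem 5.3.** *Let s ≤ m/4. Every randomized one-stage reduction that is consistent on 𝒫_s makes Ω(s + log log m) calls in expectation on some P ∈ 𝒫_s.*

For constant s, the worst-case number of calls is thus Θ(log m) for PT, Θ(log m / log log m) for the best deterministic one-stage reduction, and Θ(log log m) for the best randomized one.

## 6. Conclusions

Consistent prediction of a sparse label set does not require logarithmically many calls per label. Jump trees attain the optimal order among deterministic one-stage reductions for polylogarithmic s, and among randomized ones for constant s. However, no one-stage reduction that is consistent on all distributions has the output-sensitive cost of BR-trees.

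The exact orders for larger s remain open in general. Our results are asymptotic and count classifier calls. We have not tested whether jumping saves time on real data.

## A. Proof of Theorem 4.1

Fix x and a label i. Algorithm 1 decides on i by comparing with 1/2 an estimate p of π_S, for some set S containing i. Either p ≤ 1/2 and all of S is discarded, or S = {i}, p > 1/2, and i is predicted.

A wrong rejection has regret 2η_i − 1 ≤ 2(π_S − p). A wrong acceptance has regret 1 − 2η_i ≤ 2(p − π_S). The regret ρ_i of the decision is therefore at most 2|π_S − p|.

The estimate p is a product of gate outputs along a decreasing chain of sets that ends in S. The indicators z of these sets form a non-increasing binary sequence. The gate outputs define a second law for this sequence, under which its last term equals 1 with probability p. Pinsker's inequality, data processing and the chain rule for divergence give

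$$\rho_i^2\le4(\pi_S-p)^2\le2\,\mathrm{kl}(\pi_S,p)\le2\sum_{j:\,i\in S_j}\pi_{S'_j}\,\mathrm{kl}(q_j^*,q_j).$$

The last sum includes every gate of the chain, and its other terms are nonnegative. Averaging over i and x and applying Jensen's inequality proves the claim. ∎

## B. Proof of Theorem 4.2

With ideal gates, Visit(v, p) is always called with p = π_v. We first show that

$$\text{if the jump at }v\text{ fails, then }\ \mu_v-\mu_w>\frac1{8D_v}\ \text{ for every target }w.\tag{2}$$

Suppose that v is heavy and that its target w, of index t, has μ_v − μ_w ≤ 1/(8D_v). Given z_v = 1, the event ι_v ≠ t requires a relevant label in L(v)∖L(w). Its conditional probability is thus less than 1/(4D_v), and so |E[ι_v | z_v = 1] − t| < 1/4.

The pointer error changes D_v g_v(x) by at most another 1/4, so w is selected. Finally, p·b_w(x) = π_{L(v)∖L(w)} ≤ 1/2, and the jump succeeds. This proves (2).

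The number of calls is at most 1 + 4H, where H is the number of visited heavy internal nodes. Fewer than 2s nodes lie above depth d_0. A node strictly between two scheduled depths is visited only if the jump at the checkpoint above it fails. Hence

$$H\le2s+\#\{\text{heavy checkpoints}\}+\sum_{v\text{ fails}}D_v.\tag{3}$$

**Part (a).** Let h = max{1, ⌊(log ℓ)/3⌋} and D = 2^h, so that D_v ≤ D. There are at most 2s(ℓ/h + 1) heavy checkpoints.

Form a forest on the heavy nodes at depths d_0, …, d_R by joining each checkpoint to its heavy targets. Its leaves have disjoint label sets. It therefore has fewer than 2s leaves, and fewer than 2s nodes with two or more children.

Now consider the nodes v with exactly one child w in the forest. Every forest node below v lies under w, so the sets L(v)∖L(w) are pairwise disjoint. Their total mass is at most s. By (2), at most 8Ds of these nodes fail.

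Altogether, at most (4 + 8D)s ≤ 10Ds jumps fail. Since D² ≤ max{4, ℓ^{2/3}}, inequality (3) gives

$$H\le2s+2s(\ell/h+1)+10sD^2=O(s\ell/\log\ell).$$

**Part (b).** Put e_r = d_r − d_0, and let D_r be the number of targets of a checkpoint at depth d_r. The schedule has R = O(log ℓ) and D_r² ≤ 4·2^{2e_r/3}. Define

$$C_v=\sum_{i,j\in L(v),\ i\ne j}\eta_i\eta_j\ \ge\ \mu_v\Big(\mu_v-\max_{i\in L(v)}\eta_i\Big).$$

Two distinct labels lie under the same node of depth d with probability at most 2^{−d}. The sum of C_v over depth d_r therefore has expectation at most s²2^{−d_r} ≤ s2^{−e_r}.

Suppose the jump at v fails. Applying (2) to the target that contains the most probable label of L(v) gives C_v > 1/(16D_r). The last sum in (3) thus has expectation at most

$$\sum_r16D_r^2\,s\,2^{-e_r}\le64s\sum_{e\ge0}2^{-e/3}=O(s).$$

At most κR checkpoints contain a label with η_i > 1/4. Every other heavy checkpoint has C_v > 1/8, so their expected number is at most 8s Σ_r 2^{−e_r} ≤ 16s. Substituting in (3) completes the proof. ∎

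## C. Proof of Theorem 5.1

Fix a realization of the reduction, and suppose it makes c calls on P. For each called problem, with ideal output q*, take the function w⁺ − q*(w⁺ + w⁻) on the support of P. Let V be the span of these functions and the constant 1. Its dimension d is at most c + 1.

Let Q be a distribution on the support of P with E_Q f = E_P f for all f ∈ V. For 0 < ε < 1, the mixture (1 − ε)Q + εP has the same ideal outputs as P in all the called problems. This includes problems with zero denominator in (1), whose weights vanish on the whole support. The mixture therefore receives the same prediction, which excludes I. Consistency and ε → 0 give Q(y_i = 1) ≤ 1/2 for all i ∈ I.

By linear programming duality, for each i ∈ I there is an f_i ∈ V such that

$$f_i(y)\ge y_i\ \text{ on the support of }P,\qquad \mathbb E_Pf_i\le\tfrac12 .$$

In particular f_i ≥ 0, and Markov's inequality gives P(f_i < 1) ≥ 1/2.

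We now use double sampling, as in the ε-net theorem (Haussler & Welzl, 1987). Draw y and y′ independently from P, and let

$$B=(y\cup y')\cap I,\qquad A=\{i\in B:f_i(y)<1\}.$$

The set A is disjoint from y. Thus A = {i ∈ y′ ∩ I : f_i(y) < 1}, and E|A| ≥ μ_I/2.

Condition on the unordered pair of outcomes in each block. This fixes B, and the two outcomes of each block are assigned to y and y′ by independent fair coins. A fixed set A′ ⊆ B is then disjoint from y with probability at most 2^{−|A′|}.

Evaluation at y is a linear functional on V. The set A records which of |B| fixed open halfspaces of the dual space contain this functional. In ℝ^d, any N open halfspaces produce at most Σ_{j≤d} C(N,j) membership patterns (Wenocur & Dudley, 1981, together with Sauer's lemma). Summing over the possible values of A gives

$$\mathbb E\big[2^{|A|}\mid\text{pairs}\big]\le\sum_{j\le d}\binom{|B|}{j}\le16^d\,(17/16)^{|B|}.$$

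By Jensen's inequality and E|B| ≤ 2μ_I,

$$\mu_I/2\le4d+2\mu_I\log(17/16)\le4d+0.175\,\mu_I .$$

Hence c + 1 ≥ d ≥ μ_I/13. ∎

**A consequence.** For s ≤ m/4, take s blocks of ⌊m/s⌋ labels, and choose one label uniformly and independently from each block. This distribution belongs to 𝒫_s and has all η_i ≤ 1/4. A reduction consistent on 𝒫_s cannot be constant, so it always makes at least one call. On this distribution it therefore makes at least

$$\max\{1,\ s/13-1\}\ge s/26\tag{4}$$

calls.

## D. Proof of Theorem 5.2

A *measurement* returns E_P f for a chosen function f of y. By (1), two measurements determine the output of a call.

Suppose that the reduction makes at most c calls on every P ∈ 𝒫_s with all η_i ≤ 1/4. Put

$$n=2c,\qquad M=\lfloor m/s\rfloor,\qquad \lambda=\frac1{8n},\qquad \Delta=128sn.$$

We claim that

$$n\log(16n)\ge s\log(M/\Delta).\tag{5}$$

Assume otherwise, so that in particular M > Δ. We construct an adversary that combines a mixing step with the thickness technique of Raz & McKenzie (1999).

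Take s disjoint blocks of M labels each. For J ⊆ [s], a *line* in [M]^J is obtained by fixing all coordinates but one. A set U ⊆ [M]^J is *thick* if every line that meets U contains at least 8 of its points. Let U_{−j} denote the projection of U that deletes coordinate j.

After t measurements, the adversary holds a set J and a nonempty thick set U ⊆ [M]^J. For each u ∈ U it holds two distributions P^u and Q^u on label sets with one label per block. They satisfy:

1. All P^u give the same answers to the measurements made so far.
2. P^u ≥ (1 − λ)^t Q^u pointwise.
3. Under Q^u, each block j ∈ J has the label u_j surely, and every label in the other blocks has probability at most 1/8.

Initially J = [s], U = [M]^s, and both distributions are the point mass at u. The adversary uses three operations.

**Projection.** To remove j from J, replace U by U_{−j}, and average the distributions P^u and Q^u uniformly over the preimages of each point. Each point has at least 8 preimages, so properties 1–3 persist. Thickness persists too, since lines in the other directions project injectively.

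Before each measurement, the adversary projects as long as some j ∈ J has |U| < Δ|U_{−j}|. Afterwards, at most s|U|/Δ lines meet U.

**Mixing.** Given the next function f, let α and β be the minimum and maximum of E_{P^u} f over U. For each u, consider the interval

$$(1-\lambda)\,\mathbb E_{P^u}f+\lambda[\alpha,\beta].$$

It lies in [α, β] and has length λ(β − α). Some value a therefore belongs to at least λ|U| of these intervals.

The adversary answers a and keeps only the corresponding points u. It replaces each P^u by (1 − λ)P^u + λW^u. Here W^u is a mixture of the two old distributions attaining α and β, chosen to make the new expectation equal to a. Earlier answers are unchanged, so properties 1–3 hold for t + 1.

**Pruning.** As long as some line contains between 1 and 7 remaining points, delete those points. Each line is emptied at most once. In terms of the size of U before mixing, at most 8s|U|/Δ = λ|U|/2 points are deleted. The remaining set is thick.

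Each projection divides |U| by less than Δ, and there are at most s projections. Each measurement, with its pruning, divides |U| by at most 2/λ = 16n. Throughout the first n measurements we thus have

$$|U|\ge(M/\Delta)^s(16n)^{-n}>1,$$

so J stays nonempty.

Run the adversary until the procedure stops or c calls have been answered. Any remaining P^u has a label of probability at least (1 − λ)^n ≥ 7/8.

Now project out all remaining coordinates. This yields a distribution in 𝒫_s with the same answers, in which every label has probability at most 1/8 + 1/8. On it, the procedure must stop by this point and predict the empty set. It then does the same on P^u, which contradicts consistency. This proves (5).

Let s ≤ m^{1/8} and let m be large. If n > s log m, we are done. Otherwise M/Δ ≥ m/(256s³ log m) ≥ √m, and (5) gives

$$n\ge\frac{s\log m}{2\log(16s\log m)}.$$

If s > m^{1/8} or m is bounded, the claimed bound is O(s) and follows from (4). ∎

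## E. Proof of Theorem 5.3

By (4), it suffices to prove an Ω(log log m) bound on 𝒫_1 for large m. We remove one measurement at a time, in the manner of round elimination (Miltersen et al., 1998).

**The hard distribution.** Let n = ⌊(log log m)/2⌋, and let ε be the power of two in (1/(200n), 1/(100n)]. For large m we have m ≥ ε^{−4·2^n}. Define

$$N_r=m\,\varepsilon^{4(2^r-1)}\quad(0\le r\le n),\qquad D_r=\frac{N_r}{N_{r+1}},\quad \gamma_r=\frac{\varepsilon^3N_r}{m}\quad(0\le r<n).$$

The numbers N_r and D_r are powers of two, each at least ε^{−4}. Moreover, D_rγ_r = 1/ε.

Each label j independently receives a noise value ξ_j. For each r < n, it has *type* r with probability 2/(ε²N_r), and then ξ_j is uniform on [0, γ_r]. These probabilities sum to at most 2nε² < 1. With the remaining probability, ξ_j = 0. It follows that

$$m\,\mathbb E\xi_j=n\varepsilon\le0.01.\tag{6}$$

In the *game on N labels*, a label i is chosen uniformly and independently of the noise. The hidden vector is θ = (3/4)e_i + ξ, where e_i is the i-th unit vector. A player makes adaptive measurements ⟨f, θ⟩ and then guesses i.

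Let σ_r be the supremum of the success probability with N_r labels and n − r measurements. Then σ_n = 1/N_n. We show that

$$\sigma_r\le\sigma_{r+1}+7\varepsilon.\tag{7}$$

**Removing a measurement.** Write N, D and γ for N_r, D_r and γ_r. Fix a deterministic strategy, and let f be its first measurement. Sort the labels by f_j and cut them into D consecutive windows of N_{r+1} labels each.

Let F be the (εN)-th largest value of |f_j|. Call a window *good* if |f_j| ≤ F throughout it. Fewer than εN labels have |f_j| > F, and they form a prefix and a suffix of the order. So at most εD + 2 windows are not good.

The window G containing i is uniformly distributed. It is good except with probability ε + 2/D ≤ 3ε. Given G, the restriction θ_G is an instance of the game on N_{r+1} labels, independent of the noise outside G.

Suppose that G is good. If F = 0, the first answer does not depend on θ_G. After conditioning on the noise outside G, the strategy succeeds with probability at most σ_{r+1}.

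If F > 0, at least εN − N/D ≥ εN/2 labels outside G have |f_j| ≥ F. Except with probability e^{−1/ε} ≤ ε, one of them has type r. Let j be the first such label. Condition on G, on all types outside G, and on all noise values outside G ∪ {j}. Then ξ_j is uniform on [0, γ] and independent of θ_G.

The first answer can be written, for a constant b, as

$$a=b+f_j\xi_j+\delta(\theta_G),\qquad \delta(\theta_G)=\langle f_G,\theta_G\rangle-\tfrac34\min_G f .$$

With osc_G = max_G f − min_G f, we have |δ| ≤ osc_G + F‖ξ_G‖₁.

For a fixed value of a, the value ξ_j = (a − b − δ(θ_G))/f_j is an affine function of θ_G. Substituting it turns every later measurement into a measurement of θ_G. Each value of a thus defines a strategy for the smaller game with n − r − 1 measurements.

Let a′ = b + f_jξ_j. It is independent of θ_G, so the strategy defined by a′ succeeds with probability at most σ_{r+1}. Moreover, a′ is uniform on an interval of length at least Fγ. The laws of (θ_G, a) and (θ_G, a′) are therefore within total variation distance E|δ|/(Fγ).

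The oscillations of the good windows sum to at most 2F, and (6) gives E‖ξ_G‖₁ ≤ 1/D. Averaged over G, this distance contributes at most 3/(Dγ) = 3ε. Adding the exceptional probabilities 3ε and ε proves (7).

**Conclusion.** Iterating (7) gives σ_0 ≤ 7nε + ε⁴ < 0.08.

Call θ *valid* if ‖ξ‖₁ ≤ 1/4. By (6) and Markov's inequality, this has probability at least 0.96. A valid θ defines a distribution P_θ ∈ 𝒫_1, which gives probability θ_j to the set {j} and the remaining probability to the empty set. Its unique Bayes prediction is {i}.

Expectations under P_θ are affine in θ, so a call can be simulated by two measurements. Hence, for any deterministic consistent reduction, the probability that θ is valid and the procedure stops within n/2 calls is at most σ_0.

Conditionally on validity, the procedure therefore makes more than n/2 calls with probability at least 0.9. Averaging over the realizations of a randomized reduction, we find a valid θ on which it makes at least 0.45n = Ω(log log m) calls in expectation. ∎
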